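# A Short Proof of Super-linear Convergence along the Cycloid for EM in Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Expectation-Maximization (EM) algorithm for two-component Mixed Linear Regression (2MLR). Luo and Hashemi proved that noiseless population EM moves along a cycloid and reaches accuracy $\varepsilon$ in $\mathcal O(\log\frac1{|\rho^0|}\vee\log\log\frac1\varepsilon)$ steps, where $\rho^0$ is the initial cosine with the truth. Their proof takes a limit of Bessel-function formulas and then treats a linear stage and a quadratic stage. We prove the theorem, with explicit constants, from one elementary integral and one inequality: the angle $\psi$ to the truth always satisfies $\sin\psi^{t+1}\le\sin^2\psi^t$. We also give a short derivation of the Bessel formulas, and obtain the finite-sample rates from one affine recursion. The finite-sample result requires either fresh samples during a short warm-up or a larger initial cosine.

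## 1 Introduction

In symmetric 2MLR, a covariate $x\in\mathbb R^d$ and a response $y$ are related by

$$y=(-1)^{z+1}\langle\theta^*,x\rangle+\xi. \tag{1}$$

Here $\xi$ is noise, and the hidden label $z\in\{1,2\}$ has distribution $\pi^*$. EM estimates $\theta^*$ and $\pi^*$ by alternately imputing the labels and refitting the parameters. The likelihood is not concave, so convergence from a poor starting point requires an argument.

**Related Works.** Balakrishnan et al. [1] proved local convergence by comparing EM with its population version. Kwon et al. [6] proved global convergence by following the cosine, the sine and the distance in successive phases. They also introduced the Easy EM warm-up and controlled its error along $\theta^*$ separately, two ideas that we use. Kwon et al. [7] gave an analysis without sample splitting.

Ghosh and Ramchandran [5] established local super-linear convergence of alternating minimization. Chandrasekher et al. [2] analyzed that algorithm for real phase retrieval with fresh samples. Its population update coincides with the noiseless one studied here, and they noted its quadratic local rate.

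Luo and Hashemi [8] allowed unknown mixing weights, identified the cycloid, and proved the theorem that we reprove. Their extended paper [9] writes the updates as expectations over two Gaussians and keeps the separate linear and quadratic stages. The polar-coordinate computation below is a standard one, used for example for the arc-cosine kernel [3].

**Contributions.**

- We prove the population convergence theorem [8, Theorem 4.1] in full, with no special functions and no division into stages. The new step is the global inequality $\sin\psi^{t+1}\le\sin^2\psi^t$. The whole proof is in Appendices A.2 and B.1 and cites no result.
- We derive the updates at every signal-to-noise ratio (SNR) [8, Theorem 3.1] by one change of variables.
- We replace the three stages behind [8, Theorem 5.1] by one recursion. One range of that statement, involving reuse of samples, is not proved here. Section 5 identifies this range and explains why the argument in [8] does not cover it either.

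## 2 Problem Setup

**Notation.** Put $\zeta=(-1)^{z+1}$ and $\operatorname{sgn}0=1$. We encode the mixing weights $\pi^t$ by $m^t=\pi^t(1)-\pi^t(2)=\tanh\nu^t$, and $\pi^*$ likewise. Then

$$\mathbb E\zeta=m^*,\qquad \|\pi^t-\pi^*\|_1=|m^t-m^*|,\qquad \|\tfrac12-\pi^*\|_1=|m^*|.$$

We write $\mathbb E_n$ for the average over a batch of $n$ independent samples, and $\Sigma_n=\mathbb E_n\,xx^\top$.

**Assumptions.** The variables $x\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,\sigma^2)$ and $z$ are independent. The truth $\theta^*$ and the starting point $\theta^0$ are fixed nonzero vectors.

**EM Updates.** The population updates of $\theta$ and $m=\tanh\nu$ are

$$M(\theta,\nu)=\mathbb E\Big[\tanh\Big(\frac{y\langle x,\theta\rangle}{\sigma^2}+\nu\Big)yx\Big],\qquad N(\theta,\nu)=\mathbb E\tanh\Big(\frac{y\langle x,\theta\rangle}{\sigma^2}+\nu\Big).$$

The noiseless setting is the limit $\sigma\to0$. Let $q_\theta(x)=\operatorname{sgn}\langle x,\theta^*\rangle\operatorname{sgn}\langle x,\theta\rangle$. For $\theta\ne0$ the hyperbolic tangent tends almost surely to $\zeta q_\theta(x)$, so dominated convergence gives

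$$M(\theta)=\mathbb E\big[q_\theta(x)\langle x,\theta^*\rangle x\big],\qquad N(\theta)=m^*\,\mathbb Eq_\theta(x). \tag{2}$$

The noiseless finite-sample updates are

$$M_n^{\rm easy}(\theta)=\mathbb E_n\big[q_\theta(x)\langle x,\theta^*\rangle x\big],\qquad M_n(\theta)=\Sigma_n^{-1}M_n^{\rm easy}(\theta),\qquad N_n(\theta)=\mathbb E_n[\zeta q_\theta(x)]. \tag{3}$$

Easy EM uses $M_n^{\rm easy}$, and standard EM uses $M_n$. None of these maps depends on the current weights, so $\pi^0$ is arbitrary.

**Trajectory-Relevant Quantities.** Let $\rho$ be the cosine of the angle between $\theta$ and $\theta^*$. Set $\psi=\arccos|\rho|$ and $\varphi=\frac\pi2-\psi$. A superscript $t$ refers to the iterate $\theta^t$. The targets of the iteration are $\operatorname{sgn}(\rho^0)\theta^*$ and $\bar\pi^*=\frac12-\operatorname{sgn}(\rho^0)(\frac12-\pi^*)$.

Replacing $(\theta^*,\zeta)$ by $(-\theta^*,-\zeta)$ leaves the data unchanged. Rescaling $\theta^*$ only rescales the noiseless regression updates. In the noiseless setting we may therefore assume

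$$\|\theta^*\|=1,\qquad\rho^0\ge0,\qquad\bar\pi^*=\pi^*. \tag{4}$$

All propositions and all noiseless proofs use this normalization.

## 3 Population EM Updates

We first state the formulas for $\sigma>0$. They are included for completeness and are not used later.

**Theorem 3.1 (Updates at Every SNR).** Suppose $|\rho|<1$. Choose orthonormal $e_1,e_2$ with $\theta=\|\theta\|e_1$ and $\theta^*=\|\theta^*\|(\rho e_1+\sqrt{1-\rho^2}\,e_2)$. Put $\eta=\|\theta^*\|/\sigma$, $k=\|\theta\|/\sigma$, $\mu=\sqrt{1+\eta^2}$, $D=1+(1-\rho^2)\eta^2$, and

$$A(w)=\frac{\cosh(\rho\eta w/D+\nu^*)}{\pi\sqrt D\cosh\nu^*}K_0\Big(\frac{\mu|w|}D\Big),\qquad B(w)=\frac{\sinh(\rho\eta w/D+\nu^*)}{\pi\sqrt D\cosh\nu^*}K_1\Big(\frac{\mu|w|}D\Big),$$

where $K_j(u)=\frac12\int_{\mathbb R}e^{js-u\cosh s}\,ds$ is the modified Bessel function of the second kind. Then

$$N(\theta,\nu)=\int_{\mathbb R}\tanh(kw+\nu)A(w)\,dw,$$

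$$M(\theta,\nu)=\sigma\int_{\mathbb R}\tanh(kw+\nu)\Big[wA(w)\,e_1+\frac{\eta\sqrt{1-\rho^2}}D\big(\mu|w|B(w)-\rho\eta wA(w)\big)e_2\Big]dw.$$

The substitutions $\nu'=-kw$ and $\hat e_2=\sqrt{1-\rho^2}\,e_1-\rho e_2$ turn these into the convolutions of [8, Theorem 3.1].

**The noiseless case.** Here it is easier to work directly from (2). The update differs from $\theta^*$ only because of the double wedge on which $q_\theta=-1$.

**Proposition 3.2 (Noiseless Updates).** Let $\theta$ make an angle $\psi\in[0,\frac\pi2]$ with $\theta^*$. Identify their span with a real subspace of $\mathbb C$ so that $\theta^*=1$ and $\theta=\|\theta\|e^{i\psi}$. Then

$$M(\theta)=1+\frac{4i}\pi\int_0^\psi e^{is}\sin s\,ds,\qquad\mathbb Eq_\theta=1-\frac{2\psi}\pi. \tag{5}$$

In coordinates, $M(\theta)=X+iY$ with

$$X=\frac2\pi(\varphi+\sin\psi\cos\psi),\qquad Y=\frac2\pi\sin^2\psi. \tag{6}$$

## 4 Population Level Analysis

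The main result is the following explicit form of [8, Theorem 4.1].

**Theorem 4.1 (Population Convergence).** In the noiseless setting, suppose $\rho^0\ne0$, and put $\gamma_T=(1-|\rho^0|^2)^{2^T}$. For every $T\ge0$,

$$\frac{\|\theta^{T+1}-\operatorname{sgn}(\rho^0)\theta^*\|}{\|\theta^*\|}\le\frac4\pi\gamma_T,\qquad\|\pi^{T+1}-\bar\pi^*\|_1\le\sqrt{\gamma_T}\,\|\tfrac12-\pi^*\|_1.$$

In particular, for $\varepsilon\in(0,1)$, the first error is less than $\varepsilon$ and the second is at most $\sqrt\varepsilon\,\|\frac12-\pi^*\|_1$ as soon as

$$T\ge2\log_2\frac1{|\rho^0|}+\log_2\log\frac2\varepsilon.$$

**Proof Sketch of Theorem 4.1.** By (6), the update has height $\frac2\pi\sin^2\psi$ above the line through $\theta^*$. Its length is at least $\frac2\pi$, so its sine is at most $\sin^2\psi$. Both errors are controlled by the sine, and it remains only to iterate.

**Proposition 4.2 (Squaring of the Sine).** Let $\theta$ make an angle $\psi<\frac\pi2$ with $\theta^*$. Then $M(\theta)$ makes an angle $\psi^+<\frac\pi2$ with $\theta^*$, and

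$$\sin\psi^+\le\sin^2\psi,\qquad\|M(\theta)-\theta^*\|\le\frac4\pi\sin^2\psi,\qquad|N(\theta)-m^*|\le|m^*|\sin\psi.$$

The first inequality contains both stages of the earlier analysis. When $\rho$ is small, squaring $1-\rho^2$ nearly doubles $\rho^2$. When $\psi$ is small, it is quadratic convergence.

The trajectory statements [8, Propositions 4.3–4.5] are not needed for Theorem 4.1, but they also follow from (6).

**Proposition 4.3 (Cycloid and Recurrence).** Suppose $\rho^0<1$. All iterates lie in $\operatorname{span}\{\theta^0,\theta^*\}$, and with $\phi=2\psi^t$,

$$\theta^{t+1}=1-\frac{\phi-\sin\phi}\pi+i\,\frac{1-\cos\phi}\pi.$$

The numbers $a_t=\tan\varphi^t$ satisfy $a_{t+1}=a_t+\varphi^t(1+a_t^2)\ge2a_t$. If $a_t\ge1.5$, then also $\frac\pi2(a_{t+1}-\frac\pi4)\ge\big[\frac\pi2(a_t-\frac\pi4)\big]^2$.

## 5 Finite-sample Level Analysis

Fix $\delta\in(0,\frac12]$, and let $C_0$ be the absolute constant of Proposition 5.2 below. Put

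$$L=\log\frac1\delta,\qquad r=C_0\sqrt{\frac{d+L}n},\qquad r_0=C_0\sqrt{\frac Ln},$$

$$T_1=\Big\lceil\log_{3/2}\frac r{r_0}\Big\rceil,\qquad T'=\Big\lceil2\log_{3/2}\frac1r\Big\rceil,\qquad T=T_1+T'.$$

The step $\theta^t\mapsto\theta^{t+1}$ is Easy EM for $t<T_1$ and standard EM for $T_1\le t\le T$. A fixed schedule assigns to each step one of a collection of independent batches of size $n$. Batches may be reused unless we say otherwise.

**Theorem 5.1 (Finite-sample Convergence).** In the noiseless setting, suppose $r\le\frac1{80}$ and that either

- **(a)** $|\rho^0|\ge40r_0$, and the $T_1$ Easy EM steps use distinct batches; or
- **(b)** $|\rho^0|\ge40r$, in which case one batch may serve for every step.

Then, with probability at least $1-T\delta$, we have $\operatorname{sgn}\rho^{T+1}=\operatorname{sgn}\rho^0$ and

$$\frac{\|\theta^{T+1}-\operatorname{sgn}(\rho^0)\theta^*\|}{\|\theta^*\|}\le3r,\qquad\|\pi^{T+1}-\bar\pi^*\|_1\le8r\,\|\tfrac12-\pi^*\|_1+c(\pi^*)\sqrt{\frac Ln}.$$

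Here $c(\pi^*)=0$ if $\pi^*$ is $(1,0)$ or $(0,1)$, and $c(\pi^*)=3$ otherwise.

The condition on $r$ says that $n=\Omega(d\vee L)$. Moreover $T_1=\mathcal O(\log\frac nL)$, $T'=\mathcal O(\log\frac nd\wedge\log\frac nL)$ and $|\rho^0|\ge\frac2\pi\varphi^0$. Thus (a) has the batch size, initial angle, iteration counts, probability and errors of [8, Theorem 5.1].

**What is not proved.** The wording of [8, Theorem 5.1] uses the same samples throughout, under the initial condition in (a). Part (b) gives that statement when $d=\mathcal O(L)$, or when $|\rho^0|\ge40r$. We do not prove it for a single batch with $r_0\lesssim|\rho^0|\ll r$.

The argument in [8] does not establish that case either. Its Propositions 5.2 and 5.3 are proved for a vector $\theta$ independent of the batch, and are then applied to the iterates. This is justified only when every step has a fresh batch. The remaining case includes random starts with nearly linear sample size, and is related to a conjecture of Waldspurger [12] for phase retrieval.

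**Proof Sketch of Theorem 5.1.** The iteration budget is logarithmic, so linear contraction suffices. The population map at least halves $\tan\psi$. A contraction survives sampling error as long as the error along $\theta^*$ is small compared with the current cosine. For the weights, we use the fact that the regression iterates in (3) do not depend on the labels.

**Proposition 5.2 (Sampling Errors).** There is an absolute constant $C_0\ge1$ such that, if $r\le\frac1{80}$, each of the following holds for a given batch with probability at least $1-\frac\delta4$.

1. Simultaneously for all $\theta$, the quantities $\|M_n^{\rm easy}(\theta)-M(\theta)\|$, $\|M_n(\theta)-M(\theta)\|$ and $|(\mathbb E_n-\mathbb E)q_\theta|$ are at most $r$.
2. For one fixed $\theta$, we have $|\langle M_n^{\rm easy}(\theta)-M(\theta),\theta^*\rangle|\le r_0$.

**Proposition 5.3 (One Perturbed Step).** Suppose $\theta$ has cosine $\rho>0$, and $\Delta\in\mathbb R^d$ satisfies $\|\Delta\|\le r\le\frac1{20}$ and $|\langle\Delta,\theta^*\rangle|\le\frac\rho{20}$. Then $M(\theta)+\Delta$ has positive cosine, and its angle $\psi^+$ satisfies

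$$\tan\psi^+\le\tfrac23\tan\psi+3r.$$

## 6 Conclusion

The cycloid comes from integrating over the wedge of misclassified covariates. It stays at distance at least $\frac2\pi\|\theta^*\|$ from the origin, so each step replaces the sine of the angle by at most its square. This proves the population theorem. At the finite-sample level, we leave open whether Easy EM can reuse one batch of size $\mathcal O(d)$ from a nearly orthogonal start.

# Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A Proofs for the Population EM Updates

### A.1 Proof of Theorem 3.1

We adapt the classical computation of the law of a product of Gaussians [4]. By scaling, take $\sigma=1$. Put $a=\langle x,e_1\rangle$ and $w=ay$, so that $y\langle x,\theta\rangle=kw$. Given $(a,\zeta)$, we have $y\sim\mathcal N(\zeta\rho\eta a,D)$. Gaussian regression gives

$$\mathbb E[yx\mid a,y,\zeta]=we_1+\frac{\eta\sqrt{1-\rho^2}}D(\zeta y^2-\rho\eta w)e_2. \tag{7}$$

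Let $s=\log|y/(\mu a)|$. Then $y^2=\mu|w|e^s$ and $\mu^2a^2=\mu|w|e^{-s}$. The map $(a,y)\mapsto(w,s)$ is two-to-one with Jacobian $2$. Given $\zeta$, the density of $(w,s)$ is therefore

$$\frac1{2\pi\sqrt D}\exp\Big(-\frac{a^2}2-\frac{(y-\zeta\rho\eta a)^2}{2D}\Big)=\frac1{2\pi\sqrt D}\exp\Big(\frac{\zeta\rho\eta w-\mu|w|\cosh s}D\Big).$$

Integrate over $s$, and average over $\zeta$ with its probabilities $e^{\zeta\nu^*}/(2\cosh\nu^*)$. The result is $A(w)$. With the extra factor $\zeta y^2=\zeta\mu|w|e^s$, the result is $\mu|w|B(w)$. Together with (7), this gives both formulas. ∎

### A.2 Proof of Proposition 3.2

Since $\mathbb E[\langle x,\theta^*\rangle x]=\theta^*$, equation (2) reads

$$M(\theta)=\theta^*-2\,\mathbb E\big[\langle x,\theta^*\rangle x\,\mathbf 1\{q_\theta(x)=-1\}\big].$$

This settles the case $\psi=0$. For $\psi>0$, the component of $x$ orthogonal to $\operatorname{span}\{\theta,\theta^*\}$ is centered and independent of the planar component, so it contributes nothing.

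Write the planar component as $iRe^{is}$. Here $s$ is uniform on $[0,2\pi)$ and independent of $R\ge0$, and $\mathbb ER^2=2$. Then

$$\langle x,\theta^*\rangle=-R\sin s,\qquad\langle x,\theta\rangle=-\|\theta\|R\sin(s-\psi).$$

Up to a null set, the signs differ exactly when $s\bmod\pi\in(0,\psi)$. This event has probability $\psi/\pi$, which gives $\mathbb Eq_\theta$. The planar part of $\langle x,\theta^*\rangle x$ is $-iR^2e^{is}\sin s$, which has period $\pi$ in $s$. This gives the integral in (5). Finally, $2ie^{is}\sin s=e^{2is}-1$, so

$$M(\theta)=1-\frac{2\psi-\sin2\psi}\pi+i\,\frac{1-\cos2\psi}\pi, \tag{8}$$

which is (6). ∎

## B Proofs at the Population Level

### B.1 Proofs of Proposition 4.2 and Theorem 4.1

*Proof of Proposition 4.2.* By (6), $X>0$, so $\psi^+<\frac\pi2$. Project $M(\theta)$ onto the direction of $\theta$, and use $\varphi\ge\sin\varphi=\cos\psi$:

$$\|M(\theta)\|\ge X\cos\psi+Y\sin\psi=\frac2\pi(\varphi\cos\psi+\sin\psi)\ge\frac2\pi(\cos^2\psi+\sin^2\psi)=\frac2\pi.$$

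Hence $\sin\psi^+=Y/\|M(\theta)\|\le\sin^2\psi$. From (5),

$$\|M(\theta)-\theta^*\|\le\frac4\pi(1-\cos\psi)\le\frac4\pi\sin^2\psi,\qquad|N(\theta)-m^*|=\frac{2\psi}\pi|m^*|\le|m^*|\sin\psi.\qquad∎$$

*Proof of Theorem 4.1.* By Proposition 4.2 and induction, $\rho^T>0$ and $\sin^2\psi^T\le\gamma_T$. The two error bounds of that proposition, applied at $\theta^T$, give the displayed estimates. For the stated $T$, we have $\gamma_T\le\exp(-2^T|\rho^0|^2)\le\varepsilon/2$. ∎

### B.2 Proof of Proposition 4.3

By (6), the update stays in the first quadrant of the same plane, with $Y>0$. One identification with $\mathbb C$ therefore serves for all $t$, and (8) is the cycloid.

Dividing $X$ by $Y$ gives the recurrence. The bound $a_{t+1}\ge2a_t$ follows from $\varphi^t\ge\sin\varphi^t\cos\varphi^t=a_t/(1+a_t^2)$.

If $a_t\ge1.5$, use $\varphi^t=\frac\pi2-\arctan\frac1{a_t}\ge\frac\pi2-\frac1{a_t}$ to obtain

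$$a_{t+1}\ge\frac\pi2a_t^2+\frac\pi2-\frac1{a_t}\ge\frac\pi2\Big(a_t-\frac\pi4\Big)^2+\frac\pi4.\qquad∎$$

## C Proofs at the Finite-sample Level

### C.1 Proof of Proposition 5.2

The letter $C$ denotes absolute constants. We use two textbook facts.

- **VC maximal inequality.** If $\mathbb Ef(x)^2<\infty$, then
$$\mathbb E\sup_\theta\big|(\mathbb E_n-\mathbb E)f(x)\operatorname{sgn}\langle x,\theta\rangle\big|\le C\sqrt{d\,\mathbb Ef^2/n}.$$
This is [10, Theorem 2.14.1] with envelope $|f|$. The entropy bound is [10, Theorem 2.6.4], applied to measures reweighted by $f^2$, since homogeneous half-spaces have VC dimension $d$.
- **Nets** [11, Sections 4.2 and 4.4]. There is a set $\mathcal V$ of at most $9^d$ unit vectors such that $\|b\|\le2\max_{v\in\mathcal V}|\langle b,v\rangle|$ for every vector $b$, and $\|S\|\le2\max_{v\in\mathcal V}|\langle Sv,v\rangle|$ for every symmetric matrix $S$.

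**Step 1: a scalar bound.** Suppose $\mathbb Ee^{|f(x)|/4}\le2$, and let

$$Z=\sup_{\theta\in\Theta}\big|(\mathbb E_n-\mathbb E)f(x)\operatorname{sgn}\langle x,\theta\rangle\big|.$$

Put $V=1$ if $\Theta$ is a single point, and $V=d$ if $\Theta=\mathbb R^d$. We claim that

$$\mathbb P\Big(Z>C\sqrt{(V+u)/n}\Big)\le e^{-u}\qquad(0<u\le n). \tag{9}$$

We have $\mathbb EZ\le C\sqrt{V/n}$, by a variance bound in the first case and the maximal inequality in the second.

For the deviation we use Yurinskii's martingale argument [13]. Replacing $x_i$ by an independent copy $x_i'$ changes $nZ$ by at most $|f(x_i)|+|f(x_i')|$. The Doob martingale differences $U_i$ of $nZ$ therefore satisfy $|U_i|\le|f(x_i)|+\mathbb E|f|$. Given $x_1,\dots,x_{i-1}$, it follows that $\mathbb Ee^{|U_i|/4}\le4$. Expanding the exponential gives, under the same conditioning, $\mathbb Ee^{\lambda U_i}\le1+64\lambda^2$ for $0\le\lambda\le\frac14$.

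Thus $\mathbb Ee^{\lambda n(Z-\mathbb EZ)}\le e^{64n\lambda^2}$. Markov's inequality with $\lambda=\frac18\sqrt{u/n}$ yields $\mathbb P(Z>\mathbb EZ+16\sqrt{u/n})\le e^{-u}$, proving (9).

**Step 2: the updates.** Apply (9) to the following choices, with $v$ ranging over $\mathcal V$.

| $f(x)$ | $\Theta$ | Quantity controlled |
|---|---|---|
| $\lvert\langle x,\theta^*\rangle\rvert\langle x,v\rangle$ | $\mathbb R^d$ | $\langle M_n^{\rm easy}(\theta)-M(\theta),v\rangle$ |
| $\langle x,v\rangle^2\operatorname{sgn}\langle x,\theta^*\rangle$ | $\{\theta^*\}$ | $\langle(\Sigma_n-I)v,v\rangle$ |
| $\operatorname{sgn}\langle x,\theta^*\rangle$ | $\mathbb R^d$ | $(\mathbb E_n-\mathbb E)q_\theta$ |

In the first two rows, $|f|\le\frac12(G_1^2+G_2^2)$ for standard Gaussians $G_1,G_2$, so convexity gives $\mathbb Ee^{|f|/4}\le\sqrt2$. In the third row, $|f|=1$.

Take $u=\log(12\cdot9^d/\delta)\le5(d+L)\le n$, and a union bound over at most $3\cdot9^d$ events. If $C_0$ is large enough, then with probability at least $1-\frac\delta4$,

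$$\sup_\theta\|M_n^{\rm easy}(\theta)-M(\theta)\|\le\frac r4,\qquad\|\Sigma_n-I\|\le\frac r4,\qquad\sup_\theta|(\mathbb E_n-\mathbb E)q_\theta|\le\frac r4.$$

On this event $\|\Sigma_n^{-1}\|\le2$. Also $\|M(\theta)\|\le1$, by Cauchy–Schwarz applied to $\langle M(\theta),v\rangle$ for unit $v$. Part 1 now follows from

$$M_n-M=\Sigma_n^{-1}\big[(M_n^{\rm easy}-M)+(I-\Sigma_n)M\big].$$

For part 2, apply (9) with $f=|\langle x,\theta^*\rangle|\langle x,\theta^*\rangle$, $\Theta=\{\theta\}$ and $u=\log(4/\delta)$, noting that $1+u\le5L$. ∎

### C.2 Proof of Proposition 5.3

Since $\varphi\ge\cos\psi=\rho$, equation (6) gives $X\ge\rho/2$ and $Y/X\le\frac12\tan\psi$. The component of $M(\theta)+\Delta$ along $\theta^*$ is therefore at least $\frac9{10}X>0$. Its orthogonal component has norm at most $Y+r$. Using $1/\rho\le1+\tan\psi$ and $r\le\frac1{20}$, we get

$$\tan\psi^+\le\frac{10}9\Big(\frac12\tan\psi+2r(1+\tan\psi)\Big)\le\frac23\tan\psi+3r.\qquad∎$$

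### C.3 Proof of Theorem 5.1

**The good event.** Require part 1 of Proposition 5.2 for each of the at most $T+1$ batches used. In case (a), also require part 2 at $\theta^t$ for each $t<T_1$. This is legitimate because $\theta^t$ is then independent of the batch used at step $t$. The total failure probability is at most $(T+1+T_1)\delta/4$.

**Regression parameters.** We show by induction that, for $t\le T+1$,

$$\rho^t>0,\qquad\tan\psi^t\le\frac{(2/3)^t}{\rho^0}+9r. \tag{10}$$

This holds at $t=0$. If it holds at some $t\le T$, then

$$\frac1{\rho^t}\le1+\tan\psi^t\le2+\frac{(2/3)^t}{\rho^0}.$$

Let $\Delta=\theta^{t+1}-M(\theta^t)$, so that $\|\Delta\|\le r$. Recall that $r_0\le r\le\frac1{80}$.

- In case (a) with $t<T_1$, the last fraction is at most $\frac1{40r_0}$. Hence $\rho^t\ge20r_0$, while $|\langle\Delta,\theta^*\rangle|\le r_0$.
- In case (a) with $t\ge T_1$, and always in case (b), it is at most $\frac1{40r}$. Hence $\rho^t\ge20r$, while $|\langle\Delta,\theta^*\rangle|\le r$.

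Proposition 5.3 applies in both situations and gives (10) at $t+1$.

By the choice of $T_1$ and $T'$, we obtain $\tan\psi^T\le\frac{r^2}{40r}+9r\le10r$. Proposition 4.2 then gives

$$\|\theta^{T+1}-\theta^*\|\le\frac4\pi(10r)^2+r\le3r.$$

**Mixing weights.** Write $q=q_{\theta^T}$, and let $\mathbb E_n$ refer to the batch of the last step. Then

$$m^{T+1}-m^*=m^*(\mathbb E_nq-1)+\mathbb E_n[(\zeta-m^*)q].$$

By (5) and part 1 of Proposition 5.2, $|\mathbb E_nq-1|\le\frac2\pi\psi^T+r\le8r$.

The second term vanishes when $|m^*|=1$. In general, (3) shows that $\theta^T$ is a function of the covariates alone, even when batches are reused. Given all covariates, the second term is thus an average of $n$ independent centered variables, each ranging over an interval of length $2$. By Hoeffding's inequality, its absolute value is at most

$$\sqrt{2\log(8/\delta)/n}\le3\sqrt{L/n},$$

except with probability $\delta/4$.

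Altogether, the failure probability is at most $(T+T_1+2)\delta/4\le T\delta$. ∎
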